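\documentclass[aps,pre,amsmath,amsfonts,amssymb,11pt,nofootinbib]{revtex4}

\newtheorem{lemma}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{conj}{Conjecture}

\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\R{{\mathbb R}}
\def\M{{\mathfrak M}}
\def\T{{\sf T}}
\def\F{{\sf F}}
\def\Lo{{\sf L}}
\def\D{{\sf D}}
\def\Sd{{\sf S}}
\def\cX{{\cal X}}
\def\cE{{\cal E}}
\def\eo{\overline{\eta}}
\def\de{{\rm d}}
\def\gm{{\rm gm}}
\def\thr{\theta_{\rm r}}
\def\la{\langle}
\def\ra{\rangle}
\def\prooft{\noindent{\bf Proof:}\hspace{0.1cm}}
\def\qedd{\hfill$\Box$\vspace{0.4cm}}

\begin{document}

\title{Reconstruction on trees and marginal stability of the pure states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A color is broadcast from the root of a $k$-ary tree through $q$-state Potts channels. For $q\ge 5$, reconstruction becomes possible before the Kesten-Stigum bound is reached. We ask what the Kesten-Stigum criterion gives when it is evaluated inside the pure states, that is, conditionally on the colors at infinity.

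We prove that it is then saturated at the reconstruction threshold, for every $k$ and $q$: the pure states are born marginally stable. The marginal points are isolated in the reconstruction phase, and the asymptotic information is infinitely differentiable between them. At a discontinuous threshold there is an even integer $n$ such that the jump of the information is followed by a singularity with exponent $1/n$. The spin glass susceptibility on one side of the threshold, and the point-to-set length on the other, diverge with exponent $1-1/n$. We show that $n=2$ for many colors and large degree.

The proofs rest on a regularity result: a solution of the one-step replica symmetry breaking equation, for any positive invertible kernel and any Parisi parameter, has a smooth density unless it satisfies a monomial identity.
\end{abstract}

\maketitle

\section{Introduction}

Put a uniformly random color $X_0\in\{1,\dots,q\}$ at the root of the infinite $k$-ary tree, with $k,q\ge2$. Let every vertex pass its color to each of its children through an independent copy of the Potts channel
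\begin{equation}
\pi(x,y)=\lambda\,\delta_{x,y}+\frac{1-\lambda}{q}\, .
\end{equation}
The channel is ferromagnetic if $0<\lambda<1$ and antiferromagnetic if $-1/(q-1)<\lambda<0$. We fix one of these two open intervals and use $\theta=|\lambda|$ as the parameter. Let $I_\ell$ be the mutual information between the root and generation $\ell$, and $I_\infty$ its limit. Reconstruction is solvable if $I_\infty>0$, which happens for $\theta$ above a threshold $\thr>0$. We assume throughout that $\thr$ lies inside our interval. This is always true in the ferromagnetic case.

Kesten and Stigum (KS) proved that $k\theta^2>1$ implies solvability \cite{KS}. The bound is tight for $q=2$ \cite{BRZ}, and for $q=3,4$ at large degree \cite{Sly,MSS}. Recent preprints extend this to all degrees for $q=3$ and for the ferromagnet with $q=4$ \cite{OAI}. For $q\ge5$ it is never tight \cite{Sly}. M\'ezard and Montanari \cite{MM} identified $\thr$ with the dynamical glass transition, where a distributional equation, the `1RSB equation', first acquires a non-trivial solution. They distinguished two cases. A continuous transition is a local instability of the trivial solution and sits at the KS bound. At a discontinuous one the trivial solution remains stable, and they located the threshold numerically.

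The KS condition concerns two-point correlations in the broadcast measure. When reconstruction is solvable this measure is a mixture of pure states, obtained by conditioning on the tail $\sigma$-field ${\cal T}$ of the colors. What does the KS criterion say {\em inside} these states? The quantity to consider is
\begin{equation}
\chi_\ell=\sum_{|i|=\ell}\ \sum_{x,y}\E\Big[{\rm Cov}\big({\bf 1}_{X_0=x},{\bf 1}_{X_i=y}\,\big|\,{\cal T}\big)^2\Big]\, ,
\label{eq:chi}
\end{equation}
where $i$ runs over generation $\ell$. The sum $\sum_\ell\chi_\ell$ is the spin glass susceptibility. If ${\cal T}$ is trivial, $\chi_\ell$ is a constant times $(k\theta^2)^\ell$.

We show that in general $\chi_\ell\asymp\Lambda^\ell$ for a number $\Lambda(\theta)\le1$, where $\asymp$ means equality up to bounded factors. Our answer to the question is that
\begin{equation}
\Lambda(\thr)=1\qquad\mbox{for all $k$ and $q$.}
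\end{equation}
Thus the KS condition is always tight, provided it is applied to the pure states. The same number governs the whole solvable phase. The points where $\Lambda=1$ are isolated there, and they are exactly the singularities of $I_\infty$. When the transition is discontinuous, in particular for all $q\ge5$, there is an even integer $n$ such that, as $\delta\downarrow0$,
\begin{equation}
I_\infty(\thr+\delta)-I_\infty(\thr)\sim c_1\,\delta^{1/n},\qquad
1-\Lambda(\thr+\delta)\sim c_2\,\delta^{1-1/n}.
\end{equation}
At $\thr-\delta$ the information $I_\ell$ tends to zero, but only after a plateau of length $\asymp\delta^{-(1-1/n)}$. We prove that $n=2$ when $q$ is large and $k$ is large in terms of $q$. In the other cases we do not determine $n$.

This picture, with $n=2$, is the one physicists expect. Marginality at the dynamical transition is a classical feature of fully connected glass models \cite{KT,FPRR}. On trees, Montanari and Semerjian predicted the exponent $1/2$ for the point-to-set length \cite{MS}, and bifurcation diagrams were studied by moment expansions in \cite{RSZ}. The rigorous results closest to ours concern either $q=2$ \cite{GRP,YP}, or parameters a definite distance above the KS bound, where Gu and Polyanskiy proved that the non-trivial solution is unique and attracting \cite{GP}. For $k\thr^2<1$ it was known that the transition is discontinuous \cite{JM,Sly}. We know of no earlier rigorous description of the solution near such a threshold, nor of a proof that $I_\infty$ cannot jump infinitely often there.

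The difficulty is that the unknown is a probability measure on a simplex. In \cite{MM} such measures are written as densities, with a warning that the densities need not exist. We prove that they exist and are smooth. The equation then becomes a polynomial one on a Banach space, with a compact derivative, and we can use the turning point analysis of Crandall and Rabinowitz \cite{CR}. The previous regularity result in this setting is the absence of atoms in the pure state decomposition at low temperature \cite{CKL}. Our use of strongly convex test functions comes from the degradation method of \cite{ACGP,GP}.

The plan is the following. Section \ref{sec:lin} linearizes the recursion and identifies its leading eigenvalue with $\Lambda$. Section \ref{sec:marg} proves marginality and describes the singularities. Section \ref{sec:plateau} treats the plateau, and Section \ref{sec:two} the value of $n$. Open problems are listed in Section \ref{sec:concl}. The regularity result is proved in the Appendix.

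\section{Linearized recursion}
\label{sec:lin}

\subsection{Definitions}

Let $\M$ be the simplex of probability vectors on $\{1,\dots,q\}$, and $\eo$ its center. Products and ratios of vectors are taken componentwise, and $|v|=\sum_xv(x)$ for a positive vector $v$. A function on $\M$ is always extended to positive vectors by $\phi(v)=|v|\,\phi(v/|v|)$. This preserves convexity, and $\phi''$ denotes the Hessian of the extension. We write $\la\phi,P\ra=\int\phi\,\de P$. A function or measure is {\em symmetric} if it is invariant under permutations of the colors. The point mass at $\eo$ is called {\em trivial}. The letters $c,C$ denote positive constants which may change from line to line.

Let $Q^{(\ell)}_\theta$ be the law of the posterior of $X_0$ given generation $\ell$. It is shown in \cite{MM} that $Q^{(\ell+1)}_\theta=\T_\theta Q^{(\ell)}_\theta$, where $Q^{(0)}_\theta$ is uniform on the corners of $\M$ and
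\begin{equation}
\la\phi,\T_\theta P\ra=q^{k-1}\int\phi\Big(\prod_{i=1}^k\pi\eta_i\Big)\prod_{i=1}^k\de P(\eta_i)\, .
\label{eq:T}
\end{equation}
Moreover $Q_\theta^{(\ell)}$ converges weakly to a symmetric fixed point $Q_\theta$, which is non-trivial if and only if reconstruction is solvable. We have $I_\ell=\la\phi_0,Q^{(\ell)}_\theta\ra$ with $\phi_0(\eta)=\sum_x\eta(x)\log(q\eta(x))$.

Write $P\preceq P'$ if $\la\phi,P\ra\le\la\phi,P'\ra$ for all continuous convex $\phi$. The map $\T_\theta$ preserves this order, because the integrand in (\ref{eq:T}) is convex in each $\eta_i$. If $\Sd_t$ denotes dilation by a factor $t$ about $\eo$, then
\begin{equation}
\T_{t\theta}=\T_\theta\,\Sd_t\, .
\label{eq:dil}
\end{equation}
Hence, by Jensen's inequality, $\T_\theta P$ increases with $\theta$ for symmetric $P$. Since $Q^{(0)}_\theta$ dominates every symmetric distribution, $Q_\theta^{(\ell)}$ decreases with $\ell$ and $Q_\theta$ dominates every symmetric fixed point. It follows that $Q_\theta$ increases with $\theta$, that its one-sided limits are fixed points, and that it is right-continuous.

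Put $z=|\prod_i\pi\eta_i|$ and $\F=z^{-1}\prod_i\pi\eta_i$. The coordinate $h=\log\eta$ identifies the open simplex with $V=\R^q/\R{\bf 1}$, and then $\F=\sum_if(h_i)$ with $f(h)=\log\pi e^h$. If $\gm$ is the geometric mean of the entries of a vector, we have $z=\prod_i\gm(\pi\eta_i)/\gm(\F)$. So $\T_\theta$ is a convolution power on $V$, up to smooth weights:
\begin{equation}
\gm\cdot\T_\theta P=q^{k-1}\,\big[f_*\big((\gm\circ\pi)\,P\big)\big]^{*k}\, .
\label{eq:conv}
\end{equation}

\subsection{Smoothness of the fixed points}

The following result is not restricted to the Potts channel. The 1RSB equation with Parisi parameter $m\in\R$, for a probability distribution $Q$ on $\M$, is
\begin{equation}
Q={\rm const}\cdot\F_*\big(z^m\,Q^{\otimes k}\big)\, .
\label{eq:m}
\end{equation}
The case $m=1$ is reconstruction, and $m=0$ describes independent boundary conditions. Call $Q$ {\em degenerate} if some monomial $\prod_x\eta(x)^{n_x}$ is almost surely constant, where the integers $n_x$ sum to zero and do not all vanish.

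\begin{propo}\label{pr:smooth}
Let $k\ge2$ and $m\in\R$, and let $\pi$ be an invertible matrix with positive entries. Every non-degenerate solution of (\ref{eq:m}) has a $C^\infty$ density. If a sequence of such pairs $(\pi_j,Q_j)$ converges weakly to another such pair, the densities converge with all their derivatives.
\end{propo}
The proof is in the Appendix. A non-trivial symmetric solution is never degenerate. Indeed, the exponents of the constant monomials would span a non-zero, permutation invariant subspace of the vectors with zero sum. This subspace would contain all such vectors, so $Q$ would be a point mass.

We shall use twice the following fact, valid for the same matrices $\pi$.
\begin{lemma}\label{le:span}
If $w\in\R^q$ is not constant and $\xi\in\R^q$ is not zero, the rational function
$y\mapsto\sum_x\xi(x)\,\pi(yw)(x)/\pi y(x)$ does not vanish identically.
\end{lemma}
\prooft
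The denominators are pairwise non-proportional linear forms in $y$, and no numerator is a multiple of its denominator. So there is a pole along $\{\pi y(x)=0\}$ whenever $\xi(x)\neq0$.
\qedd

\subsection{The leading eigenvalue}

We return to the Potts channel, with $\theta$ in a compact interval. Choose $\kappa>0$ so small that $\F$ takes its values in $K_0=\{\eta\ge2\kappa\}$, and let $K=\{\eta\ge\kappa\}$.

Let $\cX$ be the Banach space of symmetric $C^2$ functions on $K$ modulo constants, with norm $\sup_K\|\phi''\|$. We write $\phi\preceq\psi$ if $\psi-\phi$ is convex. The convex functions form a closed cone containing no line. Its interior consists of the {\em strongly convex} functions, those whose Hessian along the simplex is everywhere positive definite.

Let $\cE$ be the Banach space of symmetric signed measures of total mass zero which have a $C^p$ density vanishing outside $K$. Here $p\ge6$ is arbitrary. If $Q$ is a non-trivial symmetric fixed point, $\T_\theta$ is a continuous polynomial map of $Q+\cE$ into itself. It is jointly $C^j$ in $(\theta,P)$ when $p\ge2j+2$. To see this, note that each factor in (\ref{eq:conv}) is a $C^j$ function of $(\theta,P)$ with values in $C^{p-j-1}$, and that convolution adds the orders of differentiability.

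Given a symmetric distribution $Q$, draw $\eta_2,\dots,\eta_k$ independently from $Q$ and define
\begin{equation}
\zeta=\prod_{i=2}^k(q\,\pi\eta_i)\, ,\qquad A={\rm diag}(\zeta)\,\pi\, ,\qquad \Lo\phi(\eta)=k\,\E\,\phi(A\eta)\, .
\end{equation}
Since $\E\zeta={\bf 1}$, the operator $\Lo$ acts on $\cX$. It preserves convexity, and also strong convexity because $A$ is invertible. Exchanging the $k$ factors in (\ref{eq:T}) one at a time gives, for symmetric $P,Q$ supported in $K$,
\begin{equation}
\la\phi,\T_\theta P-\T_\theta Q\ra=\la\Lo_{P,Q}\,\phi,P-Q\ra\, .
\label{eq:tele}
\end{equation}
Here $\Lo_{P,Q}$ is defined like $\Lo$, except that a uniformly random number in $\{0,\dots,k-1\}$ of the factors of $\zeta$ are drawn from $P$. For fixed $\phi$, the element $\Lo_{P,Q}\,\phi$ of $\cX$ is weakly continuous in $(\theta,P,Q)$. At a non-trivial symmetric fixed point $Q$, the derivative $\D:\cE\to\cE$ of $\T_\theta$ satisfies $\la\phi,\D\rho\ra=\la\Lo\phi,\rho\ra$.

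If $Q$ is trivial, $\phi_*=\|\eta-\eo\|^2$ is an eigenfunction of $\Lo$ with eigenvalue $\Lambda=k\theta^2$. The next lemma provides the analogous objects in the other case.

\begin{lemma}\label{le:PF}
Let $Q$ be a non-trivial symmetric fixed point, and $\Lambda$ the spectral radius of $\Lo$. There are a strongly convex $\phi_*\in\cX$ and a measure $\rho_*\in\cE$ with
\[
\Lo\phi_*=\Lambda\phi_*\, ,\qquad \D\rho_*=\Lambda\rho_*\, ,\qquad\la\phi_*,\rho_*\ra=1\, ,
\]
and $\la\phi,\rho_*\ra>0$ for every strongly convex $\phi$. On $\cE_0=\{\rho\in\cE:\la\phi_*,\rho\ra=0\}$ the spectral radius of $\D$ is smaller than $\Lambda$. Finally $\Lambda$ and the normalized $\phi_*$ are weakly continuous in $(\theta,Q)$ among such fixed points.
\end{lemma}
\prooft
By Proposition \ref{pr:smooth}, the law of $\zeta/|\zeta|$ weighted by $|\zeta|$ has a smooth density. Changing variables, $\Lo\phi(\eta)=\int N(\eta,\eta')\phi(\eta')\,\de\eta'$ for a smooth kernel $N$ which vanishes for $\eta'\notin K_0$. We may symmetrize $N$ in each argument. Thus $\Lo$ and $\D$ are compact, and the adjoint of $\Lo$ maps $\cX^*$ into $\cE$. In particular $\Lo$ and $\D$ have the same non-zero eigenvalues, with the same multiplicities.

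We have $\Lambda>0$, because $\Lo\phi_0\succeq c\phi_0$. The Krein-Rutman theorem \cite{KR} states that a compact operator with positive spectral radius, preserving a closed convex cone with interior and without lines, has this radius as an eigenvalue, with eigenvectors in the cone and in the dual cone. Call them $\phi_*$ and $\rho_*$. A non-zero element of the dual cone is strictly positive on the interior of the cone.

Let $B=A_1\cdots A_j$ be a product of independent copies of $A$, so that $\Lo^j\phi(\eta)=k^j\E\phi(B\eta)$. A positive matrix strictly contracts Hilbert's projective metric \cite{Bir}, and positive diagonal matrices are isometries. Hence $B$ maps $\M$ projectively onto a set of diameter at most $C\tau^j$, with $\tau<1$. We claim that, for smooth convex $\phi$,
\begin{equation}
\mbox{if no $\Lo^j\phi$ is strongly convex, then }\ \|\Lo^j\phi\|\le C\tau^j\|\Lo^j\|\, .
\label{eq:dich}
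\end{equation}

Fix $j\ge2$. There are $\eta\in K$ and a vector $w_0$ not parallel to $\eta$ on which $(\Lo^j\phi)''(\eta)$ vanishes. By convexity $\phi''(B\eta)Bw_0=0$ for every $B$ in the support. Write $B={\rm diag}(\zeta_1)\,\pi\,{\rm diag}(\zeta_2)B'$, and put $y=\zeta_2\,B'\eta$ and $w=B'w_0/B'\eta$. Then $w$ is not constant, and
\[
B\eta=\zeta_1\,\pi y\, ,\qquad Bw_0=(B\eta)\,\frac{\pi(yw)}{\pi y}\, .
\]
Suppose the directions of $\zeta_1$ and $\zeta_2$ are interior points of their support. We can then move $y$ in an open set and adjust $\zeta_1$ so that $B\eta$ stays fixed. By Lemma \ref{le:span} the resulting vectors $Bw_0$ span $\R^q$, so $\phi''(B\eta)=0$. Interior points are dense in the support of a continuous density, so this holds for all $B$. As $\phi$ is smooth, $\phi''\le C\tau^j\phi_0''$ at all the points $B\eta'$, $\eta'\in K$. Therefore $0\preceq\Lo^j\phi\preceq C\tau^j\Lo^j\phi_0$, which proves (\ref{eq:dich}).

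Eigenfunctions with non-zero eigenvalue are smooth, and the bound in (\ref{eq:dich}) fails for $\phi_*$ by the spectral radius formula. So $\phi_*$ is strongly convex. Consequently $\|\Lo^j\|\le C\Lambda^j$, which excludes Jordan blocks for eigenvalues of modulus $\Lambda$.

Let $\psi\ne0$ be the real or imaginary part of an eigenfunction for such an eigenvalue. Choose $t\in\R$ so that $\phi=\phi_*-t\psi$ is on the boundary of the cone. Along a subsequence, $\Lambda^{-j}\Lo^j\phi\to\phi$. If some $\Lambda^{-j}\Lo^j\phi$ dominated $c\phi_*$, so would all the later ones, and so would $\phi$, which is impossible. Hence (\ref{eq:dich}) applies and gives $\phi=0$. Thus $\Lambda$ is a simple eigenvalue, and all the others have smaller modulus. Continuity follows, since $\Lo$ is norm continuous in $(\theta,Q)$ by Proposition \ref{pr:smooth}.
\qedd

\subsection{The Kesten-Stigum condition in the pure states}

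Let $\Lambda(\theta)$ be the eigenvalue attached to $Q_\theta$.

\begin{propo}\label{pr:chi}
For every $\theta$ we have $\chi_\ell\asymp\Lambda(\theta)^\ell$ and $(I_\ell-I_\infty)^{1/\ell}\to\Lambda(\theta)$. In particular $\Lambda(\theta)\le1$.
\end{propo}
\prooft
Attach to each vertex the posterior of its color given its distant descendants. Given that the color is $x$, this message has law $q\eta(x)\,\de Q_\theta(\eta)$ \cite{MM}. Fix $i$ in generation $\ell\ge1$, with message $\eta$. Each ancestor of $i$ has $k-1$ children off the path to $i$, whose messages define a matrix $A$. Let $B$ be the product of these matrices, starting from the root.

Summing over the intermediate colors, the event $\{X_0=x,X_i=y\}$ and the messages have joint density $B(x,y)\eta(y)$ with respect to independent draws from $Q_\theta$. The same computation holds when a finite generation is observed, and the messages are then sufficient statistics. By backward martingale convergence, the law of $(X_0,X_i)$ given ${\cal T}$ is $p(x,y)=B(x,y)\eta(y)/|B\eta|$, and the messages have density $|B\eta|$.

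Let $p_1,p_2$ be the marginals of $p$, and let $e_y$ be the vector with the single non-zero entry $\eta(y)$ at $y$. Since $\phi_0''(v)[w,w]=\sum_xw(x)^2/v(x)-(\sum_xw(x))^2/|v|$, we have
\[
\phi_0''(B\eta)[Be_y,Be_y]=|B\eta|\sum_x\frac{\big(p(x,y)-p_1(x)p_2(y)\big)^2}{p_1(x)}\, .
\]
As $\kappa\le p_1\le1$, this shows that $\chi_\ell\asymp\int\sum_y(\Lo^\ell\phi_0)''(\eta)[e_y,e_y]\,\de Q_\theta(\eta)$. The first claim follows from $c\phi_*\preceq\phi_0\preceq C\phi_*$.

Next let $d_\ell=\la\phi_*,Q^{(\ell)}_\theta-Q_\theta\ra$. Since $Q^{(\ell)}_\theta\succeq Q_\theta$, we have $d_\ell\asymp I_\ell-I_\infty$, and $d_\ell$ vanishes only if the two measures coincide. They do not, because the first is non-trivial with finite support, while the second is trivial or has a density. The function $\Lo_{Q_\theta^{(\ell)},Q_\theta}\phi_*$ tends to $\Lambda\phi_*$ in $\cX$, so it lies between $(\Lambda\pm o(1))\phi_*$. By (\ref{eq:tele}), $d_{\ell+1}=(\Lambda+o(1))d_\ell$. Finally $d_\ell\to0$ forces $\Lambda\le1$.
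\qedd

\section{Marginality and the singularities of the information}
\label{sec:marg}

\subsection{The curve of fixed points}

\begin{lemma}\label{le:curve}
Let $Q_*$ be the right or left limit of $Q_\theta$ at $\theta_*$. Assume it is non-trivial, and let $\Lambda,\phi_*,\rho_*$ be attached to it. The symmetric fixed points weakly close to $(\theta_*,Q_*)$ form a $C^2$ curve of probability distributions $(\theta(u),Q(u))$, parametrized by $u=\la\phi_*,Q(u)-Q_*\ra$ in a neighborhood of $0$. There are an integer $n\ge1$ and constants $b\ne0$, $\alpha>0$, $c_0>0$ such that, as $u\to0$,
\begin{equation}
\theta'(u)\sim nb\,u^{n-1},\qquad 1-\Lambda_u\sim\alpha\,\theta'(u)\, ,\qquad \la\phi_0,Q(u)-Q_*\ra\sim c_0\,u\, ,
\label{eq:curve}
\end{equation}
where $\Lambda_u$ is attached to $Q(u)$. Moreover $n=1$ if and only if $\Lambda<1$.
\end{lemma}
\prooft
By Proposition \ref{pr:chi} and continuity, $\Lambda\le1$. Let $v=\partial_\theta\T_\theta Q_*$ at $\theta_*$. By (\ref{eq:dil}), for strongly convex $\phi\in\cX$,
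\begin{equation}
\la\phi,v\ra=\frac1{\theta_*}\int(\eta-\eo)\cdot\nabla\Lo\phi(\eta)\;\de Q_*(\eta)>0\, ,
\label{eq:trans}
\end{equation}
because $\Lo\phi$ is strongly convex with its minimum at $\eo$. Put $\alpha=\la\phi_*,v\ra$.

We construct the curve by an iteration which preserves positivity. For $P$ near $Q_*$ in $Q_*+\cE$ and $u$ small, the implicit function theorem gives a unique $\vartheta(P,u)$ near $\theta_*$ with $\la\phi_*,\T_\vartheta P-Q_*\ra=u$. Let ${\sf G}_u(P)=\T_{\vartheta(P,u)}P$. The derivative of ${\sf G}_0$ at $Q_*$ takes its values in $\cE_0$ and agrees with $\D$ on $\cE_0$. Its spectral radius is therefore less than one. In an equivalent norm, and for small $u$, ${\sf G}_u$ is a contraction of a fixed small ball around $Q_*$.

Its fixed point $Q(u)$ is $C^2$ in $u$. It is a probability distribution, being the limit of the iterates ${\sf G}_u^j(Q_*)$. Set $\theta(u)=\vartheta(Q(u),u)$. A fixed point of $\T_\theta$ that is weakly close to $Q_*$, with $\theta$ close to $\theta_*$, is close in $\cE$ by Proposition \ref{pr:smooth}. It is then fixed by some ${\sf G}_u$, so it lies on the curve.

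Differentiating along the curve gives $(1-\D_u)Q'(u)=\theta'(u)v_u$, where the subscripts refer to $(\theta(u),Q(u))$. Pairing with the leading eigenfunction at $Q(u)$, which tends to $\phi_*$, we get
\[
1-\Lambda_u=(\alpha+o(1))\,\theta'(u)\, .
\]
If $\Lambda<1$, then $\theta'(0)>0$ and $Q'(0)=\theta'(0)\sum_j\D^jv$. So (\ref{eq:curve}) holds with $n=1$, and $c_0>0$ by (\ref{eq:trans}). If $\Lambda=1$, then $\theta'(0)=0$ and $Q'(0)=\rho_*$, so $c_0=\la\phi_0,\rho_*\ra>0$.

It remains to show that in the second case $\theta'$ vanishes to finite order. Since $1-\D$ is invertible on $\cE_0$, there are locally unique $C^2$ functions $R(u,\theta)\in Q_*+u\rho_*+\cE_0$ and $\Xi(u,\theta)\in\R$ with
\begin{equation}
\T_\theta R-R=\Xi\,\rho_*\, .
\label{eq:LS}
\end{equation}
They satisfy $\Xi(u,\theta(u))=0$ and $\partial_\theta\Xi(0,\theta_*)=\alpha$. As $\T_{\theta_*}$ is a polynomial, $\Xi(\,\cdot\,,\theta_*)$ is real analytic. It is not identically zero, for otherwise $\theta(u)\equiv\theta_*$, whereas the curve contains points $(\theta,Q_\theta)$ with $\theta\neq\theta_*$. Hence $\Xi(u,\theta_*)\sim-\alpha b\,u^n$ for some $n$ and some $b\neq0$. It follows that $\theta(u)-\theta_*\sim bu^n$, and $n\ge2$. Finally $\partial_u\Xi(u,\theta(u))=\partial_u\Xi(u,\theta_*)+O(u^n)$, so $\theta'=-\partial_u\Xi/\partial_\theta\Xi\sim nb\,u^{n-1}$.
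\qedd

\subsection{The threshold and the solvable phase}

\begin{propo}\label{pr:marg}
For all $k,q\ge2$ we have $\Lambda(\thr)=1$. Thus $\chi_\ell\asymp1$ at the reconstruction threshold, which is the smallest $\theta$ at which the spin glass susceptibility is infinite.
\end{propo}
\prooft
Suppose $Q_{\thr}$ is non-trivial. If $\Lambda(\thr)<1$, then $n=1$ in Lemma \ref{le:curve}, and the curve contains non-trivial fixed points with $\theta<\thr$. This is impossible, since $Q_\theta$ dominates them.

Suppose $Q_{\thr}$ is trivial, and let $\phi_*=\|\eta-\eo\|^2$. As $\theta\downarrow\thr$, the distribution $Q_\theta$ tends to the trivial one. So (\ref{eq:tele}) gives $0<\la\phi_*,Q_\theta\ra=(k\thr^2+o(1))\la\phi_*,Q_\theta\ra$, and $\Lambda(\thr)=k\thr^2=1$.

For $\theta<\thr$ we have $\Lambda(\theta)=k\theta^2<k\thr^2\le1$.
\qedd

In particular, we recover that $I_\infty(\thr)>0$ whenever $k\thr^2<1$. Let ${\cal R}$ be the set of $\theta$ for which reconstruction is solvable, and let ${\cal M}=\{\theta\in{\cal R}:\Lambda(\theta)=1\}$.

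\begin{propo}\label{pr:sing}
The set ${\cal M}$ has no accumulation point in ${\cal R}$. On ${\cal R}\setminus{\cal M}$ the function $I_\infty$ is $C^\infty$, with positive derivative. For each $\theta_*\in{\cal M}$ there are an integer $n\ge2$ and constants $c_1,c_2>0$ such that, as $\delta\downarrow0$,
\begin{equation}
I_\infty(\theta_*+\delta)-I_\infty(\theta_*)\sim c_1\,\delta^{1/n},\qquad 1-\Lambda(\theta_*+\delta)\sim c_2\,\delta^{1-1/n}.
\label{eq:exp}
\end{equation}
The function $I_\infty$ jumps at $\theta_*$ if and only if $n$ is even.
\end{propo}
\prooft
Let $\theta_*\in{\cal R}$, and apply Lemma \ref{le:curve} to $Q_*=Q_{\theta_*}$. By right-continuity and monotonicity, $Q_{\theta_*+\delta}=Q(u)$ with $u\downarrow0$. So $b>0$ and $\delta\sim bu^n$, and (\ref{eq:curve}) gives (\ref{eq:exp}). In particular $\Lambda<1$ immediately to the right of $\theta_*$. If $\theta_*>\thr$, the left limit of $Q_\theta$ is non-trivial, and the lemma applied to it shows that $\Lambda\neq1$ immediately to the left. This proves the first claim.

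If $n$ is even, there is no fixed point near $Q_*$ for $\theta$ slightly below $\theta_*$. The left limit is then strictly dominated by $Q_*$, and $I_\infty$ jumps. If $n$ is odd, then $\theta(u)<\theta_*$ and $Q(u)\preceq Q_{\theta(u)}\preceq Q_*$ for small $u<0$. So $Q_\theta$ is continuous at $\theta_*$ and follows the curve on both sides. When $n=1$ we can use $\theta$ as the parameter, and $I_\infty'(\theta_*)=c_0/b>0$. Taking $p$ large makes the curve $C^j$ for any given $j$.
\qedd

The constants in $\chi_\ell\asymp\Lambda^\ell$ are uniform as $\theta\downarrow\theta_*$, by the continuity in Lemma \ref{le:PF}. The susceptibility at $\theta_*+\delta$ is therefore of order $\delta^{-(1-1/n)}$.

\section{The plateau below a discontinuous transition}
\label{sec:plateau}

Just below a discontinuous threshold with $k\thr^2<1$, the susceptibility stays bounded. The exponent $n$ is visible instead in the point-to-set correlation $I_\ell$.

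\begin{propo}\label{pr:plateau}
Suppose $I_\infty$ jumps at $\theta_*$, and let $n$ be as in Proposition \ref{pr:sing}. For every small enough $a>0$, as $\delta\downarrow0$,
\[
\min\{\ell:\ I_\ell(\theta_*-\delta)<I_\infty(\theta_*)-a\}\asymp\delta^{-(1-1/n)}\, .
\]
\end{propo}
\prooft
Put $\theta=\theta_*-\delta$ and $Q_*=Q_{\theta_*}$. We first follow orbits of $\T_\theta$ in $Q_*+\cE$, using an equivalent norm in which $\D$ has norm $\sigma<1$ on $\cE_0$. For $P$ near $Q_*$ define
\[
u=\la\phi_*,P-Q_*\ra\, ,\qquad e=P-Q(u)\in\cE_0\, ,\qquad\gamma=\theta(u)-\theta\asymp\delta+u^n .
\]
Suppose that $|u|,\|e\|\le r$ and $\delta\le r^2$. Then $\T_\theta P=Q(u)-\gamma v+\D e+o(\gamma+\|e\|)$, where $o(\cdot)$ refers to $r\to0$. The coordinates of $\T_\theta P$ therefore satisfy
\[
u^+=u-\alpha\gamma+o(\gamma+\|e\|)\, ,\qquad
\|e^+\|\le(\sigma+o(1))\|e\|+C\gamma\, ,\qquad
\gamma^+=\gamma+o(\gamma+\|e\|)\, ,
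\]
the last because $\theta'(0)=0$. Fix $C_1$ large and then $r$ small. The condition $\|e\|\le C_1\gamma$ is preserved. While it fails, $\|e\|$ decreases geometrically and $|u^+-u|\le C\|e\|$.

An orbit started close enough to $Q_*$ thus satisfies $\|e\|\le C_1\gamma$ after $O(\log(1/\delta))$ steps, with $|u|\le r$ up to that time. From then on $u$ decreases by steps $\asymp\delta+u^n$, and
\[
\la\phi_0,P-Q_*\ra=c_0u+O(u^2+\delta)\, .
\]
It reaches $u<-r$ after $O\big(\int\de u/(\delta+u^n)\big)=O(\delta^{1/n-1})$ steps. At that time $\la\phi_0,P-Q_*\ra<-a$, if $a\le c_0r/2$. On the other hand, the orbit started at $Q_*$ has $u=e=0$ initially, and needs at least $c\,\delta^{1/n-1}$ steps to reach $u<-\delta^{1/n}$. Since $Q^{(\ell)}_\theta\succeq\T_\theta^\ell Q_*$, this proves the lower bound.

The measures $Q^{(\ell)}_\theta$ are atomic, so for the upper bound we must dominate one of them by a smooth distribution close to $Q_*$. Let $U$ be a symmetric distribution with a smooth density, positive on $K_0$ and supported in the interior of $K$. Put
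\[
P=\Sd_{1/(1-\epsilon)}\big((1-\epsilon)Q_*+\epsilon U\big)\, ,
\]
with $\epsilon$ fixed so small that the preceding paragraph applies to $P$. To compare symmetric distributions it suffices to test convex functions with $\phi\ge0=\phi(\eo)$. These satisfy $\phi(\eo+t(\eta-\eo))\ge t\phi(\eta)$ for $t\ge1$, whence
\[
\la\phi,P\ra\ge\la\phi,Q_*\ra+\epsilon\la\phi,U\ra\, .
\]
The Lipschitz constant on $K_0$ of a non-negative convex function is at most $C\la\phi,U\ra$. The measures $Q^{(\ell)}_{\theta_*}$, $\ell\ge1$, live on $K_0$ and converge to $Q_*$ in Wasserstein distance. So $P\succeq Q^{(\ell_0)}_{\theta_*}\succeq Q^{(\ell_0)}_\theta$ for some $\ell_0$ independent of $\delta$. Then $Q_\theta^{(\ell_0+\ell)}\preceq\T^\ell_\theta P$, and the upper bound follows.
\qedd

\section{The exponent for many colors and large degree}
\label{sec:two}

For large $k$ the recursion is approximated by a scalar one, as shown by Sly \cite{Sly}. Let $W_1,\dots,W_q$ be independent standard Gaussians, and define
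\[
\psi(\eta)=\|\eta-\eo\|^2,\qquad \zeta_s(x)=e^{\sqrt s\,W_x-s/2},\qquad
g(s)=\frac1q\,\E\psi(\zeta_s)=\E\frac{\zeta_s(1)^2}{|\zeta_s|}-\frac1q\, .
\]
The vector $\zeta_s$ has the law at time $s$ of a geometric Brownian motion, with generator ${\cal A}=\frac12\sum_x\zeta(x)^2\partial_x^2$. Thus $g^{(j)}(s)=\E{\cal A}^j\psi(\zeta_s)/q$, and $g$ is non-decreasing.

\begin{lemma}\label{le:g}
For $q$ large, $g(s)/s$ attains its maximum over $s>0$, this maximum exceeds $g'(0)=(q-1)/q^2$, and $g''<0$ at every maximizer.
\end{lemma}
\prooft
Put $G(\beta)=g(\beta^2)$, $\beta_q=\sqrt{2\log q}$ and $F(\beta)=\log\sum_{x\ge2}e^{\beta W_x}$. Let $\xi$ be independent with $\prob(\xi>y)=1/(1+e^y)$, and let $\Phi$ be the Gaussian distribution function. Shifting $W_1$ by $\beta$ gives
\[
G(\beta)+\frac1q=\E\,\Phi(Y)\, ,\qquad Y=\beta-\frac{F(\beta)+\xi}{\beta}\, .
\]
From $\prob(\xi>y)\le e^{-y}$ and $\E e^F\le qe^{\beta^2/2}$ we get
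\begin{equation}
\prob(Y<t)\le\exp\{(\beta_q^2-\beta^2)/2+t\beta\}\, .
\label{eq:Y}
\end{equation}
Hence $G(\beta_q+2\sqrt{\beta_q})\to1$ as $q\to\infty$, and $\sup G/\beta^2\ge(1-o(1))/\beta_q^2$.

We now exclude $\beta\le\beta_q+1$. The inequality $1/|\zeta|\le q^{-2}\sum_x1/\zeta(x)$ gives $G\le(e^{2\beta^2}-1)/q$, so $G/\beta^2\le C/q$ for $\beta\le1$. Also $Y\le\beta-\max_{x\ge2}W_x-\xi/\beta$. The maximum is $\beta_q+o(1)$ in probability, and is below $0.99\,\beta_q$ with probability at most $e^{-q^c}$. Thus $G(0.95\,\beta_q)\le e^{-c\beta_q^2}$ and $G(\beta_q+1)\le\Phi(1)+o(1)<0.85$. By monotonicity, $G/\beta^2\le0.95/\beta_q^2$ on $(0,\beta_q+1]$. So the maximum is attained, and every maximizer has $\beta\ge\beta_q+1$ and $G(\beta)\ge1/2$.

The entropy $S=F-\beta F'$ lies in $[0,\log q]$ and decreases with $\beta$. We have $Y'=1+(S+\xi)/\beta^2$. For $\beta\ge\beta_q+1$ this gives $|Y'|\le2+|\xi|$ and $Y''\le2|\xi|/\beta^3$, while (\ref{eq:Y}) gives $\prob(Y<0)\le e^{-\beta/2}$. Therefore
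\[
G''=\E\big[\Phi'(Y)\,(Y''-YY'^2)\big]\le C\beta^{-3}.
\]
At a maximizer $g'=G/\beta^2\ge1/(2\beta^2)$. Hence $4\beta^2g''=G''-2g'<0$ for large $q$.
\qedd

\begin{propo}\label{pr:two}
There is $q_0$ such that, for $q\ge q_0$ and $k\ge k_0(q)$, the reconstruction transition is discontinuous with $n=2$, for both signs of $\lambda$.
\end{propo}
\prooft
Fix $q$ as in Lemma \ref{le:g}. Let $s_*$ be a maximizer, and put $t_*=s_*/g(s_*)<1/g'(0)$. Write $t=k\theta^2q^2/(q-1)$ and $\tilde\eta=\eta-\eo$, so that $q\pi\eta={\bf 1}+q\lambda\tilde\eta$. Under a symmetric $P$, the covariance of $\tilde\eta$ is $\la\psi,P\ra/(q-1)$ times the projection orthogonal to ${\bf 1}$. Apply the central limit theorem to the logarithm of a product $\zeta$ of $k-O(1)$ independent factors $q\pi\eta_i$. Second moments of $\zeta$ are bounded, so for continuous $\phi$ on $\M$,
\begin{equation}
\E\phi(\zeta)=\E\phi(\zeta_{t\la\psi,P\ra})+o(1)\qquad(k\to\infty),
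\label{eq:clt}
\end{equation}
uniformly in $P$ and in $k\theta^2\le1$. Here the Gaussian component along ${\bf 1}$ contributes an independent factor of mean one, which is irrelevant by homogeneity.

In particular $\la\psi,\T_\theta P\ra=g(t\la\psi,P\ra)+o(1)$. For fixed $t$ slightly above $t_*$ and large $k$, the condition $\la\psi,P\ra\ge s_*/t$ is therefore preserved by $\T_\theta$, and reconstruction is solvable. Thus $k\thr^2<1$ for large $k$, and the transition is discontinuous. Now take $\theta=\thr$, and pass to any subsequence along which $t$ and $s=t\la\psi,Q_{\thr}\ra$ converge. The limits satisfy $t\le t_*$ and $s=t\,g(s)$.

The equation $\Lo\phi_*=\phi_*$ extends $\phi_*$ smoothly to $\M$. Choose the representative with $\phi_*(\eo)=0$, and let $N_j$ be the supremum of its derivatives of order $j$ along $\M$. Differentiating $\Lo\phi_*(\eta)=(k/q)\,\E\phi_*(\zeta({\bf 1}+q\lambda\tilde\eta))$ gives
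\[
N_j\le C\,k\theta^j\max_{2\le i\le5}N_i\qquad(2\le j\le5),
\]
with $C$ independent of $k$. So $N_3,N_4,N_5=o(N_2)$, and by symmetry we can normalize $\phi_*$ so that $\phi_*\to\psi$ in $C^5(\M)$. Since $\rho_*$ is symmetric and non-negative on convex functions, with $\la\phi_*,\rho_*\ra=1$, we have $|\la\phi,\rho_*\ra|\le C\sup\|\phi''\|$ for every $C^2$ function $\phi$. In particular $\la\psi,\rho_*\ra\to1$.

Differentiating (\ref{eq:LS}) twice and pairing with $\phi_*$ gives
\[
\partial_u^2\Xi(0,\thr)=\frac{k(k-1)}q\iint\E\,\phi_*\big(\zeta'({\bf 1}+q\lambda\tilde\eta_1)({\bf 1}+q\lambda\tilde\eta_2)\big)\,\de\rho_*(\eta_1)\,\de\rho_*(\eta_2)\, ,
\]
where $\zeta'$ has $k-2$ factors. By the bound on $\rho_*$, used in each variable, we may replace the integrand by its Taylor term of degree two in each of $\tilde\eta_1,\tilde\eta_2$. The error is $O(k^2\theta^5)\to0$. Each integration then produces the operator $\la\psi,\rho_*\ra\,\theta^2q^2{\cal A}/(q-1)$. With (\ref{eq:clt}) we obtain
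\[
\partial_u^2\Xi(0,\thr)\longrightarrow t^2g''(s)\, .
\]
The same expansion applied to $1=\la\Lo\phi_*,\rho_*\ra$ gives $t\,g'(s)=1$. Hence $t>0$, and $s>0$ because $t\,g'(0)<1$. Then $g(s)/s=1/t\ge1/t_*$, so $s$ is a maximizer and $g''(s)<0$. As the subsequence was arbitrary, $\partial_u^2\Xi(0,\thr)\neq0$ for all large $k$, which means $n=2$.
\qedd

\section{Conclusion and open problems}
\label{sec:concl}

Both kinds of reconstruction transition occur where the pure states saturate the KS condition. When the transition is continuous there is a single pure state at the threshold, and the condition reads $k\thr^2=1$. When it is discontinuous the pure states form a continuum, their root marginals have a smooth density, and the condition is an eigenvalue equation for $\Lo$.

Our arguments do not exclude further isolated marginal points above $\thr$, nor their accumulation at a continuous threshold. They also leave $n$ undetermined outside the range of Proposition \ref{pr:two}. We expect the simplest scenario.
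\begin{conj}
For the Potts channel, $\Lambda(\theta)<1$ for all $\theta\ne\thr$, and $n=2$ at every discontinuous threshold.
\end{conj}

Proper colorings, $\lambda=-1/(q-1)$, are not covered. The messages can then approach the boundary of the simplex, and frozen vertices create atoms, so Proposition \ref{pr:smooth} would have to be modified. It would also be interesting to transfer the divergence of the susceptibility to the planted model on a random graph.

\appendix
\section{Smoothness of the solutions of the 1RSB equation}

We prove Proposition \ref{pr:smooth}. All estimates are uniform over a compact family of pairs $(\pi,Q)$ satisfying its hypotheses, such as a convergent sequence together with its limit. The convergence statement then follows from the Arzel\`a-Ascoli theorem.

The method is to cut $Q$ into small pieces which spread in all directions, add up many of them, and then improve the resulting decay by means of the convolution. Adding up the variances of small pieces is an idea used for self-similar measures in \cite{KK}. Convolution bootstraps are standard for linear distributional equations \cite{FJ}, and one is used in \cite{GW} to find an absolutely continuous minorant for a scalar resolvent recursion.

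We work in $V$, of dimension $d=q-1$. The map $\F$ takes its values in a fixed ball ${\cal K}$. The derivative $f'(h)w=\pi(e^hw)/\pi e^h$ is invertible on $V$. Iterating (\ref{eq:m}) on a tree of depth $R$ gives
\begin{equation}
Q={\rm const}\cdot(\F_R)_*\big(Z_R^m\,Q^{\otimes k^R}\big)\, ,
\label{eq:iter}
\end{equation}
where $\F_R$ is the root message and $Z_R$ the product of the normalizations. The function $Z_R$ is linear, with non-negative coefficients, in each leaf message. So moving one message within ${\cal K}$ changes $Z_R^m$ by at most a factor $C_0$, independent of $R$.

\begin{lemma}\label{le:Zar}
The support $S$ of $Q$ is Zariski dense in projective space, and so is $S_1=\pi S$.
\end{lemma}
\prooft
Take Zariski closures in the torus ${\mathbb G}=({\mathbb C}^*)^q/{\mathbb C}^*$. Since $\pi$ is a projective isomorphism, $\overline S$ and $\overline S_1$ have the same dimension $d'$, and the same number $N$ of components of that dimension. By (\ref{eq:m}), $S$ is the product set $S_1^k$, so $\overline S\supset(\overline S_1)^k$.

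Let $yH$ be a component of $\overline S_1$ of dimension $d'$, with $1\in H$. The closure of $HH$ is irreducible, contains $H$, and has dimension at most $d'$. So $HH=H$. Being a closed irreducible submonoid, $H$ is a subtorus.

Let $\Gamma$ be the image of $S_1$ in ${\mathbb G}/H$. Since $\overline S\supset y^{k-1}HS_1$, the set $\Gamma$ has at most $N$ elements. But $\overline S_1\subset HS_1$ has $N$ components of dimension $d'$. So $\Gamma$ has exactly $N$ elements, and $\overline S_1=HS_1$. Then $\overline S\supset HS_1^k$, so $\Gamma^k$ has at most $N$ elements.

The monomials trivial on $H$ are coordinates on ${\mathbb G}/H$, and they are positive on $\Gamma$. Their logarithms embed $\Gamma$ in a real vector space, where a finite set with two or more elements has a strictly larger sumset. Thus $N=1$, and these monomials are constant on $S$. As $Q$ is non-degenerate, $H={\mathbb G}$.
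\qedd

A {\em $\delta$-decomposition} is a representation of $Q$ as a mixture of probability measures $Q_\omega$, the pieces, whose supports have diameter at most $\delta$.

\begin{lemma}\label{le:pieces}
There is $c>0$ such that, for all small $\delta$, $Q$ has a $\delta$-decomposition in which, with probability at least $c$, all the eigenvalues of the covariance of $Q_\omega$ exceed $c\delta^2$.
\end{lemma}
\prooft
We first obtain one large eigenvalue. For a positive matrix $B$, let $B\bullet Q$ be the image of $|B\eta|^m\de Q(\eta)$ under $\eta\mapsto B\eta/|B\eta|$. Then $B\bullet(B'\bullet Q)=(BB')\bullet Q$. Equation (\ref{eq:m}) says that $Q$ is proportional to $\E[A\bullet Q]$, with $A$ as in Section \ref{sec:lin}.

Let $\Delta(B)$ be the largest $\ell^1$ distance between two rows of $B$, each normalized to have sum one. The matrices $A$ range over a compact set of positive invertible matrices, so $\Delta(BA)\ge c\Delta(B)$. By Birkhoff's contraction, $\Delta(A_1\cdots A_j)\le C\tau^j$. Iterate the equation up to the first $j$ with $\Delta(A_1\cdots A_j)\le\delta$, a bounded stopping time. This writes $Q$ as a mixture of normalized measures $B\bullet Q$ with $c\delta\le\Delta(B)\le\delta$.

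Let $a,a'$ be the normalized rows $x,x'$ of $B$. At the image of $\eta$, the coordinate $h(x)-h(x')$ equals $\log(a\cdot\eta/a'\cdot\eta)$ plus a constant. So the pieces have diameter at most $C\delta$. By Lemma \ref{le:Zar} and compactness of the family, for every real $t$,
\[
\int(a\cdot\eta-t\,a'\cdot\eta)^2\,\de Q(\eta)\ge c\,\|a-ta'\|_1^2\ge\frac c4\,\|a-a'\|_1^2\, .
\]
On ${\cal K}$ the numbers $a\cdot\eta$ and $a'\cdot\eta$ are bounded above and below, and the weight $|B\eta|^m$ varies by a bounded factor. Hence every piece has variance at least $c\delta^2$ in some direction.

Now suppose the lemma fails, with $c=1/j$, along a sequence $\delta_j\to0$ and $(\pi_j,Q_j)\to(\pi,Q)$. Inserting a decomposition into the right-hand side of (\ref{eq:m}) produces a new one, with diameters larger by at most a constant factor. Start from the decomposition above at a small multiple of $\delta_j$, so that $2d$ such steps still give a $\delta_j$-decomposition.

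Let $\Pi_t$ be a subsequential limit law of the pair $(h,\Sigma)$ formed by the mean of a piece and its covariance divided by $\delta_j^2$, after $t$ steps. The first marginal of $\Pi_t$ is $Q$, and $\Sigma\ne0$ under $\Pi_0$. Because the pieces shrink, $\Pi_{t+1}$ is the image of $\Pi_t^{\otimes k}$, reweighted by the positive function $z^m$, under
\[
(h_i,\Sigma_i)_{i\le k}\longmapsto\Big(\sum_if(h_i),\ \sum_if'(h_i)\Sigma_if'(h_i)^{T}\Big)\, .
\]
Let $r_t\ge1$ be the largest rank of $\Sigma$ having positive probability under $\Pi_t$. It is non-decreasing in $t$.

Suppose $r_t=r_{t+2}<d$. On the event of maximal rank under $\Pi_t$, the range of $f'(h)\Sigma f'(h)^T$ is almost surely a fixed subspace $W_t$, since otherwise two independent terms would add up to a larger rank. Define $W_{t+1}$ likewise. When $\Sigma_1$ has rank $r_t$, the new matrix has range $W_t$, for almost all values of the other variables. Therefore $f'(\sum_if(h_i))W_t=W_{t+1}$ for some $h_1$ and almost all $h_2,\dots,h_k$. By continuity, $f'(h)W_t=W_{t+1}$ on a translate of $S_1^{k-1}$, which is Zariski dense. This contradicts Lemma \ref{le:span}, applied to a non-zero $w\in W_t$ and a non-zero $\xi$ annihilating $W_{t+1}$.

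So $r_{2d}=d$. For some $c>0$ the open set $\{\Sigma>c\}$ has positive $\Pi_{2d}$-measure, which contradicts the choice of the sequence.
\qedd

We call {\em good} the pieces with the covariance bound of Lemma \ref{le:pieces}. Put $\mu=\gm^mQ$. Let $\varphi$ be a Schwartz function on $V$ whose Fourier transform is supported in $\{1/2\le\|\xi\|\le2\}$, and let $\varphi_t(h)=t^d\varphi(th)$.

\begin{lemma}\label{le:flat}
$\|\varphi_t*\mu\|_{L^1}\to0$ as $t\to\infty$.
\end{lemma}
\prooft
Let $L\ge2$ bound the norms of $f'$ and its inverse on ${\cal K}$. Fix a large integer $r$ and use (\ref{eq:iter}) with $R=r^2+r$. Group the leaves into $k^{r^2}$ blocks of size $k^r$, according to their ancestor at depth $r^2$. Consider the scales $\delta=2^j/t$ with $|j|\le R\log_2L+2$. Their number $J$ is $O(r^2)$. Assign a scale to each leaf, so that each scale occurs at least $\lfloor k^r/J\rfloor$ times in each block. Decompose the copy of $Q$ at each leaf at its scale, by Lemma \ref{le:pieces}.

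Then $Q$ becomes a mixture indexed by $\omega=(\omega_i)$. Under the mixing law, given the other coordinates, $\omega_i$ is good with probability at least $c/C_0$. So, except with probability
\[
p_r=k^{r^2}J\,(1-c/C_0)^{\lfloor k^r/J\rfloor},
\]
every block has a good piece at every scale. Fix such an $\omega$.

In the corresponding component of $\mu$, replace the weights $Z_R^m$ and $\gm^m$ by constants, and $\F_R$ by its linearization at the means of the pieces. The first change costs $O_r(1/t)$ in total variation, and the second moves points by $O_r(1/t^2)$. Both change the convolution with $\varphi_t$ by $O_r(1/t)$ in $L^1$. Up to a translation and a bounded factor, the component becomes the convolution $\varrho$ of the centered pieces, each transformed by its Jacobian $M_i=\partial_i\F_R$. It is supported in the ball of radius $e^{Cr^2}/t$.

Let $t/2\le\|\xi\|\le2t$. Each $M_i$ is a product of $R$ matrices $f'$, and within a block the product $M$ of the first $r^2$ of them is common. Choose the scale with $1/2\le\delta L^r\|M^T\xi\|\le1$, and a good piece $i$ of the block at this scale. Then $L^{-2r}/2\le\delta\|M_i^T\xi\|\le1$. With $h,h'$ independent samples from this piece,
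\[
|\widehat Q_{\omega_i}(M_i^T\xi)|^2=\E\cos\big(M_i^T\xi\cdot(h-h')\big)\le1-cL^{-4r}.
\]
Multiplying over the blocks, $|\widehat\varrho(\xi)|\le\exp(-c\,k^{r^2}L^{-4r})$. Use the Cauchy-Schwarz inequality and Plancherel's identity on the ball of radius $2e^{Cr^2}/t$, and the decay of $\varphi$ outside it. Averaging over $\omega$ gives
\[
\limsup_{t\to\infty}\|\varphi_t*\mu\|_{L^1}\le Cp_r+Ce^{Cdr^2}\exp(-c\,k^{r^2}L^{-4r})+C\int_{\|h\|>e^{Cr^2}}|\varphi|\, .
\]
All three terms vanish as $r\to\infty$.
\qedd

We can now finish the proof. As in (\ref{eq:conv}), $\mu=\nu^{*k}$ and $\nu=f_*(w\mu)$ for a smooth weight $w$, which we may take to have compact support. Let $(\Delta_j)_{j\ge0}$ be a Littlewood-Paley decomposition, with $\Delta_j$ the convolution by $\varphi_{2^j}$ for $j\ge1$. Put $a_j=\|\Delta_j\mu\|_{L^1}$ and $b_j=\|\Delta_j\nu\|_{L^1}$. There is $j_0$ such that, for every $N$,
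\begin{equation}
a_j\le C\,b_j(b_{j-1}+b_j+b_{j+1})\, ,\qquad b_j\le C\sum_{|i-j|\le j_0}a_i+C_N2^{-Nj}.
\label{eq:LP}
\end{equation}
The first inequality follows from $\Delta_j(\nu*\nu)=\Delta_j\nu*(\Delta_{j-1}+\Delta_j+\Delta_{j+1})\nu$.

For the second, it suffices to show that $\mu'=\mu-\sum_{|i-j|\le j_0}\Delta_i\mu$ contributes $O(2^{-Nj})$. This measure has bounded mass, and its Fourier transform vanishes for $2^{j-j_0}\le\|\xi'\|\le2^{j+j_0}$. The transform of $f_*(w\mu')$ at $\xi$ is a constant times
\[
\int\widehat{\mu'}(\xi')\Big[\int w(h)\,e^{{\rm i}(\xi'\cdot h-\xi\cdot f(h))}\,\de h\Big]\de\xi' .
\]
If $\|\xi\|\asymp2^j$ and $j_0$ is large, the gradient of the phase is at least $c(\|\xi\|+\|\xi'\|)$ wherever the integrand is non-zero, because $f'$ is invertible. Integration by parts bounds the expression by $C_N2^{-Nj}$. Plancherel's identity then bounds $\Delta_jf_*(w\mu')$ in $L^1$ on a fixed large ball, and the decay of $\varphi$ bounds it outside. This proves (\ref{eq:LP}).

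Let $\bar a_j$ be the supremum of $a_i$ over $i\ge j$ and over the family. By Lemma \ref{le:flat}, $\bar a_j\to0$, and by (\ref{eq:LP}),
\[
\bar a_j\le C\,\bar a_{j-j_0-1}^{\,2}+C_N2^{-Nj}.
\]
For large $j$ the first term is at most $2^{-(N+1)(j_0+1)}\bar a_{j-j_0-1}$. Hence $\bar a_j=O(2^{-Nj})$ for every $N$. The Fourier transform of $\mu$ thus decays faster than any power, uniformly over the family. So $\mu$, and with it $Q$, has a density whose derivatives of each order are uniformly bounded.
\qedd

\end{document}
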